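# Limits of the Asymptotic Theory for Regularized System Identification: Empirical Bayes under Weak Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic theory of the empirical Bayes (EB) hyper-parameter estimator suggests that it converges once the sample size is large relative to the condition number $\kappa$ of the input covariance. That theory assumes persistent excitation and a compact set of positive definite kernel matrices. In this paper, we study how far it extends when the kernels range over their full standard domains. We consider finite impulse response models of fixed order $n\ge3$, with i.i.d. noise having a finite fourth moment. For the ridge, TC and SS kernels, the EB model estimator is consistent in probability for almost every system, under any deterministic input whose smallest Gram eigenvalue diverges. For the DC kernel, we construct a bounded input under which least squares is strongly consistent for every system, while EB is inconsistent for almost every system. The Lai–Wei excitation condition restores consistency, and we show that it is sharp for the DC kernel. Finally, for the DC kernel and white noise filtered by a double pole approaching one, we prove that on an open set of systems EB has a cutoff at an explicit multiple of $\kappa\log\kappa$ samples. Between $\kappa$ and the cutoff, it approaches wrong first order models.

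## I. Introduction

Regularized least squares (RLS) is now a standard method for estimating impulse responses. Prior knowledge enters through a kernel, most often the stable spline (SS), tuned-correlated (TC) or diagonal correlated (DC) kernel [2], [3]. The hyper-parameters of the kernel are usually tuned by the empirical Bayes (EB) method, which maximizes the marginal likelihood.

The almost sure convergence of the EB hyper-parameter estimator was established in [4], [5]. Ju, Mu, Ljung and Chen [1] derived its limiting distribution and showed that the limiting variance grows with the condition number $\kappa$ of the input covariance. This supports their conjecture that ill-conditioning slows EB down. Second order expansions of the mean square error (MSE) were subsequently developed in [6], [7]. In [1] and [5]–[7], the normalized Gram matrix has a fixed positive definite limit. These results therefore do not say how many samples are needed before the limits apply, or whether EB is consistent whenever least squares (LS) is.

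In this paper, we answer both questions for finite impulse response (FIR) models of fixed order $n\ge3$, with the kernels on their full domains. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of the Gram matrix. For deterministic inputs, LS is strongly consistent as soon as $\lambda_{\min}\to\infty$ [8]. Our results are as follows.

1. For the ridge, TC and SS kernels, the same condition makes EB consistent in probability for almost every system (Theorem 1).
2. For the DC kernel it does not. There is a bounded input with $\lambda_{\min}\to\infty$ under which EB is inconsistent for almost every system (Theorem 3).
3. The condition $\log\lambda_{\max}=o(\lambda_{\min})$ gives strong consistency for all four kernels and every system (Theorem 1). For the DC kernel, no fixed multiple of $\log\lambda_{\max}$ is enough (Theorem 2).
4. For the DC kernel and the input filter studied in [1], EB needs an explicit multiple of $\kappa\log\kappa$ samples as $\kappa\to\infty$, on an open set of systems (Theorem 4).

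The condition in item 3 is the one that Lai and Wei [9] found for LS with stochastic, possibly feedback-generated, regressors. Here it appears in open loop, and it is caused by the tuning.

Several earlier ideas are related to ours. Petrone, Rousseau and Scricciolo [10] prove consistency of EB by comparison with a fixed prior, as we do in the first part of Theorem 1. They also give an inconsistent EB procedure, in a model where maximum likelihood is itself inconsistent. The attraction of the marginal likelihood to singular covariances is known from sparse Bayesian learning [11], and from Gaussian process interpolation of constant noiseless data [12]. Consistency for almost every parameter under a fixed Gaussian prior was studied in [13]. To our knowledge, the failure for almost every system, the contrast between the standard kernels and the exact thresholds are new.

Section II gives the preliminaries and the problem statement. Section III treats general kernels, Section IV the DC kernel, and Section V the special case of a filtered white noise input. Section VI concludes. All proofs are in Appendix A.

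## II. Preliminary and Problem Statement

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|w\|_G^2=w^TGw$, and $A^+$ for the pseudo-inverse. Eigenvalues are ordered as $\lambda_1(\cdot)\ge\dots\ge\lambda_n(\cdot)$. The relation $A\asymp B$ means $C^{-1}B\preceq A\preceq CB$ for a constant $C$. "Almost every system" refers to Lebesgue measure on $\mathbb R^n$.

### A. FIR Model Estimation

Consider the model
$$y(t)=\sum_{k=1}^n g_k^0u(t-k)+v(t),\qquad t=1,\dots,N,$$
with $n\ge3$ fixed. In matrix form, $Y=\Phi\theta_0+V$, where $\theta_0=(g_1^0,\dots,g_n^0)^T$ and $\Phi$ has rows $\phi(t)^T=(u(t-1),\dots,u(t-n))$. The extreme eigenvalues of $\Phi^T\Phi$ are $\lambda_{\min}$ and $\lambda_{\max}$.

**Assumption 1.** The noise is i.i.d. and independent of the input, with zero mean, variance $\sigma^2>0$ and a finite fourth moment.

**Assumption 2.** The input is deterministic, and $\lambda_{\min}\to\infty$ as $N\to\infty$.

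Assumption 2 is replaced by a stochastic input in Section V. Define
$$z=\hat\theta^{\rm LS}=(\Phi^T\Phi)^{-1}\Phi^TY,\qquad \widehat{\sigma^2}=\frac{\|Y-\Phi z\|^2}{N-n},\qquad G=\frac{\Phi^T\Phi}{\widehat{\sigma^2}}.$$
Under Assumptions 1–2,
$$z\to\theta_0\quad\text{and}\quad\widehat{\sigma^2}\to\sigma^2\quad\text{almost surely.}\tag{1}$$
The first limit is the theorem of [8]. For the second, the squared norm of the projection of $V$ onto the range of $\Phi$ has a bounded second moment. It is therefore $o(N)$ almost surely by the Borel–Cantelli lemma.

### B. The Regularized Least Squares Method

We consider kernel matrices $P(\eta)\succeq0$, $\eta\in\Omega$, at least one of which, denoted $P_0$, is positive definite. The four standard kernels are
$$\begin{aligned}
\text{ridge:}\quad&P=cI_n,\\
\text{TC:}\quad&P_{ij}=c\,\alpha^{\max(i,j)},\\
\text{SS:}\quad&P_{ij}=c\left(\alpha^{i+j+\max(i,j)}/2-\alpha^{3\max(i,j)}/6\right),\\
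\text{DC:}\quad&P_{ij}=c\,\alpha^{(i+j)/2}\rho^{|i-j|},
\end{aligned}\tag{2}$$
with the usual domains $c\ge0$, $0\le\alpha<1$ and $|\rho|\le1$.

Up to a term that does not depend on $P$, the EB cost is (see [1, proof of Theorem 1])
$$J(P)=z^T(P+G^{-1})^{-1}z+\log\det(I_n+PG).$$
Since $\Omega$ is not compact, its infimum need not be attained. We let $\hat\eta_{\rm EB}$ be any measurable function of the data whose cost is within $\min\{1,\|G^{-1}\|^2\}$ of the infimum. This includes exact minimizers. The EB model estimator is
$$\hat\theta^{\rm R}=\hat P(\hat P+G^{-1})^{-1}z=z-G^{-1}(\hat P+G^{-1})^{-1}z,\qquad \hat P=P(\hat\eta_{\rm EB}).\tag{3}$$

### C. Problem Statement

Let $W_{\rm b}(P,\theta)=\theta^TP^{-1}\theta+\log\det P$, and let $\eta_{\rm b}^*$ minimize $W_{\rm b}(P(\eta),\theta_0)$. Let $A_{\rm b}$ be the Hessian of this function at $\eta_{\rm b}^*$, and let $B_{\rm b}$ have rows $\theta_0^T\partial P^{-1}/\partial\eta_k$ evaluated there.

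For filtered white noise with $\Phi^T\Phi/N\to\Sigma\succ0$, and under regularity conditions, [1, Theorem 1] states that
$$\sqrt N(\hat\eta_{\rm EB}-\eta_{\rm b}^*)\overset{d}\to\mathcal N\left(0,\;4\sigma^2A_{\rm b}^{-1}B_{\rm b}\Sigma^{-1}B_{\rm b}^TA_{\rm b}^{-1}\right).\tag{4}$$
If $\lambda_1(\Sigma)=1$, this covariance is $O(\kappa)$, where $\kappa=\operatorname{cond}(\Sigma)$. Thus (4) suggests that $N/\kappa\to\infty$, that is, $\lambda_{\min}\to\infty$, is all that EB needs.

Assumptions 5–6 of [1] restrict $\Omega$ to a compact set on which $P\succ0$. On such a set, (3) shows at once that $\hat\theta^{\rm R}$ is consistent under Assumptions 1–2. Our problem is to determine what excitation is needed on the domains (2).

### D. Some Preliminary Results

Let $\psi_b=(1,b,\dots,b^{n-1})^T$. The set of truncated first order impulse responses is
$$\mathcal F=\{\beta\psi_b:\ \beta\in\mathbb R,\ |b|\le1\}.$$
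It is closed, and it has measure zero because $n\ge3$. Let $G_{[2]}$ be the leading $2\times2$ block of $G$.

**Lemma 1.** Let $G\succ0$ and $P\succeq0$. Put $x=P(P+G^{-1})^{-1}z$ and $r=x^TP^+x$. Then
$$z^T(P+G^{-1})^{-1}z=\|z-x\|_G^2+r=\min_{y\in\operatorname{range}P}\left(\|z-y\|_G^2+y^TP^+y\right),\tag{5}$$
$$J(P)\ge\|z-x\|_G^2+\log(1+\|x\|_G^2),\tag{6}$$
$$J(yy^T)\le\|z-y\|_G^2+\log(1+\|y\|_G^2)+1\quad\text{for all }y.\tag{7}$$
If $P$ is a DC matrix and $\delta=\max\{\operatorname{dist}(x,\mathcal F),\lambda_2(P)^{1/2}\}$, then
$$J(P)\ge\|z-x\|_G^2+\log\det G_{[2]}+4\log\frac{\delta}{2n}.\tag{8}$$
Moreover, $yy^T$ is a limit of DC matrices for every $y\in\mathcal F$.

The next notion measures how freely a kernel can turn its axes.

**Definition 1.** A kernel has *rotation index at most* $s\ge0$ if there is a compact set $\mathcal U$ of invertible matrices with two properties.

- Uniformly in $\eta$, $P(\eta)\asymp UDU^T$ for some $U\in\mathcal U$ and some diagonal $D\succeq0$, both depending on $\eta$.
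- For every $\tau\in(0,1]$, $\mathcal U$ has a $\tau$-net with at most $C\tau^{-s}$ points.

For $s=0$, the second property says that $\mathcal U$ is finite.

**Lemma 2.** The ridge, TC and SS kernels have rotation index $0$. So does the DC kernel restricted to $|\rho|\le\bar\rho<1$. The full DC kernel has rotation index at most $1$.

## III. Convergence of the EB Estimator for General Kernels

We first bound the distance between the EB and LS estimators.

**Theorem 1.** Suppose Assumptions 1–2 hold.

1) For every kernel and every $\theta_0$, almost surely,
$$\|\Phi(\hat\theta^{\rm R}-\hat\theta^{\rm LS})\|^2\le(n\sigma^2+o(1))\log\lambda_{\max}.$$
In particular, $\hat\theta^{\rm R}\to\theta_0$ almost surely if
$$\log\lambda_{\max}=o(\lambda_{\min}).\tag{9}$$

2) Suppose the kernel has rotation index at most $s$. Then, for every $\theta_0$ outside a null set that may depend on the input, and for every $\epsilon>0$,
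$$\|\Phi(\hat\theta^{\rm R}-\hat\theta^{\rm LS})\|^2\le(1+\epsilon)s\,\sigma^2\log\lambda_{\max}+O_p(1).\tag{10}$$
In particular, for the ridge, TC and SS kernels, $\|\Phi(\hat\theta^{\rm R}-\theta_0)\|=O_p(1)$ and $\hat\theta^{\rm R}\to\theta_0$ in probability, for almost every $\theta_0$.

Consistency of the model estimator also decides whether the hyper-parameter estimator converges.

**Proposition 1.** For each kernel in (2), the following holds for all $\theta_0$ outside a null set that does not depend on the input. Let $\mathcal P^*$ be the set of minimizers of $W_{\rm b}(\cdot,\theta_0)$ over the positive definite matrices in the closure of $P(\Omega)$. Then $\mathcal P^*$ is nonempty and compact. Along any data sequence with $z\to\theta_0$ and $G^{-1}\to0$,
$$\hat\theta^{\rm R}\to\theta_0\iff\operatorname{dist}(\hat P,\mathcal P^*)\to0.$$
If these limits hold, $\mathcal P^*=\{P(\eta_{\rm b}^*)\}$ with $\eta_{\rm b}^*$ interior, and $A_{\rm b}\succ0$, then
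$$\hat\eta_{\rm EB}-\eta_{\rm b}^*=-2A_{\rm b}^{-1}B_{\rm b}(z-\theta_0)+O\left(\|z-\theta_0\|^2+\|G^{-1}\|\right).\tag{11}$$

Equation (11) is the linearization behind (4). Under the stated local conditions, it therefore remains valid without persistent excitation, provided $\hat\theta^{\rm R}$ is consistent.

## IV. Lower Bounds for the DC Kernel

We now show that the logarithmic term in (10) is really present for the DC kernel.

### A. First Order Aliases

Suppose the input excites two linear functionals $M\theta$ much more strongly than the rest. A full rank kernel pays a large log-determinant penalty in both directions. A rank one kernel pays it in only one. The rank one DC matrices have two free parameters, so they can match $M\theta_0$ for an open set of systems. EB then prefers such a match until the weakly excited directions supply enough evidence against it.

To make this precise, let $M\in\mathbb R^{2\times n}$ have linearly independent first two columns, and let $M\psi_b\ne0$ for $|b|\le1$. Let $K\succeq0$ satisfy $\operatorname{range}K=\ker M$. Call $y\in\mathcal F$ an *alias* of $\theta$ if $My=M\theta$. Define
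$$d(\theta)^2=\min\{(\theta-y)^TK^+(\theta-y):\ y\text{ is an alias of }\theta\},$$
and let $\mathcal A(\theta)$ be the set of aliases attaining the minimum.

Let $\mathcal T_M$ be the set of $\theta\notin\mathcal F$ for which the polynomial
$$p_\theta(b)=\det[\,M\theta,\ M\psi_b\,]$$
has a zero in $[-1,1]$, and all its zeros in $[-1,1]$ are simple and interior. For $\theta\in\mathcal T_M$, we have $M\theta\ne0$, the aliases are finite in number, and $0<d(\theta)<\infty$.

**Lemma 3.** The set $\mathcal T_M$ is a nonempty open cone. It contains almost every $\theta$ that has an alias.

Let $\theta_0\in\mathcal T_M$, use the DC kernel, and consider a sequence of triples $(z,G,\mu)$ with
$$z\to\theta_0,\qquad\mu\to\infty,\qquad\mu G^{-1}\to K,\qquad\liminf\frac{\|z\|_G^2}{\lambda_1(G)}>0.\tag{12}$$
Put $\gamma=\mu\,d(\theta_0)^2/\log\lambda_2(G)$.

1) If $\limsup\gamma<1$, then $\operatorname{dist}(\hat\theta^{\rm R},\mathcal A(\theta_0))\to0$ and $\lambda_2(\hat P)\to0$.

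2) If $\liminf\gamma>1$, then $\hat\theta^{\rm R}\to\theta_0$.

### B. The Exact Excitation Threshold

Fix $\omega\in(0,\pi)$ with $\sin n\omega\ne0$. Consider a sinusoid with sparse pulses,
$$u(t)=\cos\omega t+\sum_{i\ge1}\mathbf 1\{t=t_i\},\qquad t_1\ge0,\quad t_{i+1}-t_i\ge n.\tag{13}$$
Assume that $m_N=\#\{i:t_i<N\}$ satisfies $m_N\to\infty$ and $m_N=o(N)$. Let $M$ have columns $(\cos k\omega,\sin k\omega)^T$, and let $K$ be the orthogonal projector onto $\ker M$. An alias is then a first order model with the true frequency response at $\omega$, and $d$ is the Euclidean distance to the nearest one.

**Theorem 2.** Suppose Assumption 1 holds and the input is given by (13) for all but finitely many $t$. Then $\lambda_{\min}\sim m_N$ and $\lambda_{\max}\asymp N$. For the DC kernel and every $\theta_0\in\mathcal T_M$, the following hold almost surely.

1) If $\limsup m_N/\log N<\sigma^2/d(\theta_0)^2$, then $\operatorname{dist}(\hat\theta^{\rm R},\mathcal A(\theta_0))\to0$ and $\lambda_2(\hat P)\to0$.

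2) If $\liminf m_N/\log N>\sigma^2/d(\theta_0)^2$, then $\hat\theta^{\rm R}\to\theta_0$.

If $n$ is odd and $\sin n\omega<0$, then almost every $\theta_0$ belongs to $\mathcal T_M$.

For example, take $n=3$, $\omega=\pi/2$ and $\theta_0=(5,2,2)^T$. The only alias is $(4,2,1)^T$, and $d^2=2$. If $\limsup m_N/\log N<\sigma^2/2$, then LS converges to $(5,2,2)^T$ and EB converges to $(4,2,1)^T$.

**Remark 1.** Theorem 2 shows that (9) and (10) are sharp for the DC kernel, for every $n\ge3$. Take $m_N\sim L\log N$ with any $L>0$. Since $d$ is homogeneous of degree one, the set
$$\{\theta_0\in\mathcal T_M:\ (1-\epsilon)\sigma^2<L\,d(\theta_0)^2<\sigma^2\}$$
has positive measure for each $\epsilon\in(0,1)$. On this set EB is inconsistent, although $\lambda_{\min}\sim L\log\lambda_{\max}$. Moreover, eventually,
$$\|\Phi(\hat\theta^{\rm R}-\hat\theta^{\rm LS})\|^2\ge\lambda_{\min}\|\hat\theta^{\rm R}-\hat\theta^{\rm LS}\|^2\ge(1-\epsilon)\sigma^2\log\lambda_{\max}.$$
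Hence the constant $s=1$ in (10) cannot be lowered.

**Remark 2.** The null set in Theorem 1 cannot in general be removed. Take the ridge kernel, the input (13) with $m_N=o(\log N)$, and $\theta_0\ne0$ with $M\theta_0=0$. Then $J(\hat P)\le J(0)+1=O_p(m_N)$. The log-determinant term forces $\hat c\le N^{-1+o_p(1)}$. By (5), $\|\hat\theta^{\rm R}\|^2\le\hat c\,J(\hat P)\to0$ in probability.

### C. Inconsistency for Almost Every System

For odd $n$, Theorem 2 with $m_N=o(\log N)$ already gives failure for almost every system. Changing the frequency from time to time covers all orders.

**Theorem 3.** Suppose Assumption 1 holds, and use the DC kernel. For every $n\ge3$, there are an input with $|u(t)|\le2$ satisfying Assumption 2, and sample sizes $N_j\to\infty$, such that for almost every $\theta_0$,
$$\liminf_{j\to\infty}\|\hat\theta^{\rm R}_{N_j}-\theta_0\|\ge\operatorname{dist}(\theta_0,\mathcal F)>0\quad\text{almost surely.}$$

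**Remark 3.** For this input, LS and RLS with any fixed $P\succ0$ are strongly consistent for every system, by (1) and (3). EB fails with probability one even if $\theta_0$ is drawn from a nonsingular DC prior. The failure is thus not caused by a misspecified kernel. By Lemma 2 and Theorem 1, the single constraint $|\rho|\le\bar\rho<1$ restores consistency in probability for almost every system.

## V. A Special Case: DC Kernel with Filtered White Noise Input

The same effect occurs for the inputs used in [1, Section V] to study ill-conditioning. Let $u$ be the stationary process
$$u(t)=\frac{c_u}{(1-aq^{-1})^2}\,e(t),\qquad0<a<1,\tag{14}$$
where $q^{-1}$ is the backward shift. The sequence $e$ is i.i.d. with zero mean, unit variance and a finite fourth moment. Let $\Sigma=\mathbb E\,\phi(t)\phi(t)^T$ and $\kappa=\operatorname{cond}(\Sigma)$. As in [1, Section VI-A], choose $c_u$ so that $\lambda_1(\Sigma)=1$.

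Let $M$ have columns $(1,k)^T$. Let $K=\Delta^T\Delta$, where $\Delta\in\mathbb R^{(n-2)\times n}$ is the second difference matrix, whose rows are shifts of $(1,-2,1)$. An alias now has the same static gain $\sum_kg_k^0$ and the same mean delay $\sum_kkg_k^0/\sum_kg_k^0$ as the true system.

**Theorem 4.** Suppose Assumption 1 holds, the input is (14), and the DC kernel is used. Let $\theta_0\in\mathcal T_M$ have nonzero static gain, and define
$$N^*=\frac{\sigma^2}{3\|\Delta\|^2d(\theta_0)^2}\;\kappa\log\kappa.\tag{15}$$
Let $a\to1$ and $N/\kappa\to\infty$. Then $\|\hat\theta^{\rm LS}-\theta_0\|^2=O_p(\kappa/N)$, and the following hold in probability.

1) If $\limsup N/N^*<1$, then $\operatorname{dist}(\hat\theta^{\rm R},\mathcal A(\theta_0))\to0$ and $\lambda_2(\hat P)\to0$.

2) If $\liminf N/N^*>1$, then $\hat\theta^{\rm R}\to\theta_0$.

The set $\mathcal T_M$ contains almost every system with mean delay in $[1,(n+1)/2]$. If $n$ is even, it contains almost every system with mean delay at most $(n+1)/2$.

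In particular, the theorem covers almost every positive decreasing impulse response. For an explicit case, take $n=3$ and $\theta_0=(5,0,2)^T$. The nearest alias is $(4,2,1)^T$, and $N^*=\sigma^2\kappa\log\kappa/18$.

**Remark 4.** At $N\sim N^*/2$, the variance predicted by (4) is $O(1/\log\kappa)$. So is the first order MSE approximation $\sigma^2\operatorname{Tr}(\Sigma^{-1})/N$ of [1]. Yet the true MSE stays bounded away from zero, and $\hat P$ approaches no positive definite matrix. These approximations are therefore not uniform in $\kappa$ on the full DC domain, even when $N/\kappa\to\infty$. Above the cutoff, Proposition 1 applies again.

**Remark 5.** The order $\kappa\log\kappa$ is the worst possible for these inputs. For any kernel and any system, (A.2) and (A.9) give $\|\hat\theta^{\rm R}-\hat\theta^{\rm LS}\|^2=O_p(\kappa\log N/N)$. This tends to zero when $N/(\kappa\log\kappa)\to\infty$.

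## VI. Conclusion

We studied how much excitation EB needs for FIR models of fixed order when the kernels range over their full domains. For the ridge, TC and SS kernels and deterministic inputs, $\lambda_{\min}\to\infty$ gives consistency in probability for almost every system. For the DC kernel, this condition can fail for almost every system, and the Lai–Wei condition is sharp. For the filtered inputs of [1], the DC kernel needs an explicit multiple of $\kappa\log\kappa$ samples on an open set of systems. Ill-conditioning can thus slow EB down by more than its limiting covariance shows.

The results concern global minimization of the EB cost, and they are asymptotic. The threshold (15) neglects terms of order $\log\log\kappa$ against $\log\kappa$, with constants depending on $n$. We make no claim about its accuracy at moderate $\kappa$.

## Appendix A

Except in A.1, $x$ denotes $\hat\theta^{\rm R}$. The constant $C$ may change from line to line.

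### A.1. Proof of Lemma 1

Put $w=(P+G^{-1})^{-1}z$. Then $x=Pw$, $z-x=G^{-1}w$ and $r=w^TPw$, which gives the first equality in (5). The convex function $\xi\mapsto\|z-P\xi\|_G^2+\xi^TP\xi$ has zero gradient at $w$, which gives the second. Taking $P=yy^T$ in (5) gives (7).

If $r=0$, then $x=0$ and (6) is clear. Otherwise $P\succeq xx^T/r$ by the Cauchy–Schwarz inequality. Since $\det(I+PG)$ is increasing in $P$,
$$r+\log\det(I+PG)\ge\log\left[e^r\left(1+\|x\|_G^2/r\right)\right]\ge\log(1+\|x\|_G^2).$$
This proves (6).

The DC matrix is the covariance of a first order autoregression [14]. With $b=\rho\sqrt\alpha$,
$$P=L_bDL_b^T,\qquad D_1=c\alpha,\qquad D_k=c\alpha^k(1-\rho^2)\quad(k\ge2).\tag{A.1}$$
Here $D=\operatorname{diag}(D_k)$, and $L_b$ is lower triangular with entries $b^{i-j}$. The first column of $L_b$ is $\psi_b$, $\|L_b\|\le n$, and $D_1\ge\dots\ge D_n$.

If $D_2=0$, then $\delta=0$ and (8) is trivial. Otherwise $P\succ0$. With $y=L_b^{-1}x$,
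$$\operatorname{dist}(x,\mathcal F)^2\le n^2\sum_{k\ge2}y_k^2\le n^2D_2r,\qquad\lambda_2(P)\le n^2D_2.$$
Hence $D_2\ge\delta^2/(n^2\max\{1,r\})$.

For the unit vectors $\mathbf e_1,\mathbf e_2$, we have $L_b^{-1}\mathbf e_i=\mathbf e_i-b\,\mathbf e_{i+1}$. Therefore
$$[P^{-1}]_{11}=\frac1{D_1}+\frac{b^2}{D_2}\le\frac2{D_2},\qquad[P^{-1}]_{22}=\frac{1+\rho^2}{D_2}\le\frac2{D_2}.$$
It follows that $P\succeq(D_2/2)\mathbf e_i\mathbf e_i^T$ for $i=1,2$. Averaging these two inequalities gives
$$\det(I+PG)\ge\det\left(I_2+\tfrac{D_2}4G_{[2]}\right)\ge(D_2/4)^2\det G_{[2]}.$$
Now (8) follows from (5) and $r\ge2\log\max\{1,r\}$.

Finally, for $0<|b|<1$, the choice $\alpha=b^2$, $\rho=\operatorname{sign}b$, $c=\beta^2/b^2$ gives $P=\beta^2\psi_b\psi_b^T$. The cases $b\in\{0,\pm1\}$ are limits of these. ∎

### A.2. Proof of Lemma 2

For the ridge kernel and the restricted DC kernel, take $U=I$. In the latter case, the correlation matrices form a compact set of positive definite matrices. For the full DC kernel, use (A.1) and the Lipschitz curve $\mathcal U=\{L_b:|b|\le1\}$.

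The TC matrix equals $UDU^T$, where $U$ is the upper triangular matrix of ones, $D_k=c\alpha^k(1-\alpha)$ for $k<n$, and $D_n=c\alpha^n$.

For the SS kernel we may take $c=1$ and $\alpha>0$. Direct integration gives
$$w^TPw=\int_0^\alpha f(t)^2dt,\qquad f(t)=\sum_kw_k(\alpha^k-t)_+.$$
In particular, $P\succ0$. The correlations are $\frac32\alpha^{|i-j|/2}-\frac12\alpha^{3|i-j|/2}$. The correlation matrix thus extends continuously to $I$ at $\alpha=0$, and $U=I$ works for $\alpha\le1/2$.

For $\alpha\in[1/2,1)$, put $h=1-\alpha$ and
$$l_0=\sum_kw_k,\qquad l_j=\sum_{k<j}w_k(\alpha^k+\dots+\alpha^{j-1})\quad(2\le j\le n).$$
The function $f$ is affine between the knots $0,\alpha^n,\dots,\alpha$. Its values there are $f(\alpha)=0$, $f(\alpha^j)=hl_j$ and $f(0)=hl_n+\alpha^nl_0$. On each interval, the integral of $f^2$ is comparable to the length times the sum of the squared end values. Hence
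$$w^TPw\asymp l_0^2+h^2l_n^2+h^3\sum_{j=2}^nl_j^2\asymp l_0^2+h^2l_n^2+h^3\|w\|^2.$$
The last step holds because $w\mapsto(l_2,\dots,l_n,l_0)$ is triangular, with bounded entries and diagonal $\alpha,\dots,\alpha^{n-1},1$.

Since $l_n=\sum_k(n-k)w_k+O(h\|w\|)$, we may replace $l_n$ by $\sum_k(n-k)w_k$. Thus $P\asymp U\operatorname{diag}(1,h^2,h^3,\dots,h^3)U^T$, where $U$ is any fixed invertible matrix with first columns $(1)_k$ and $(n-k)_k$. ∎

### A.3. Proof of Theorem 1

By (6) and the definition of $\hat P$,
$$\|z-x\|_G^2\le J(P_0)+1\le z^TP_0^{-1}z+n\log(1+\|P_0\|\|G\|)+1.\tag{A.2}$$
Together with (1), this proves part 1).

For part 2), we show that a large error places $\theta_0$ in one of a few ellipsoids of small volume. Let $R_N=\sigma^2(\Phi^T\Phi)^{-1}$. This sequence decreases to zero, and we consider only those $N$ with $R_N\preceq I$. Fix $\epsilon>0$ and a radius $\varrho$, and put $s'=(1+\epsilon)s$.

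For each integer $k\ge1$, let $\mathcal B_k$ be the set of $\theta$ with $\|\theta\|\le\varrho$ such that, for some $N$ and $\eta$, the matrix $S=P(\eta)+R_N$ satisfies
$$s'\log\|R_N^{-1}\|\le k,\qquad\theta^TS^{-1}\theta\le10k,\qquad\det S\le C_0e^{-k}.\tag{A.3}$$
The constant $C_0=C_0(\varrho,P_0)$ is fixed in Step 3.

*Step 1: truncation.* Let $\theta\in\mathcal B_k$ and $P(\eta)\asymp UDU^T$. By (5), we can write $\theta=Uy+\xi$ with $y\in\operatorname{range}D$ and
$$y^TD^+y+\xi^TR_N^{-1}\xi\le Ck.$$
Since $R_N\preceq I$, we have $\|\xi\|^2\le Ck$, and hence $\|y\|^2\le Ck$. Define
$$D'=\min(D,I)+e^{-k}I,\qquad R'=R_N+e^{-k}I,\qquad S'=UD'U^T+R',$$
where the minimum is entrywise. Then $y^TD'^{-1}y\le y^TD^+y+\|y\|^2$. A second use of (5) gives $\theta^TS'^{-1}\theta\le Ck$.

The matrix $U\min(D,I)U^T+R_N$ is bounded and has determinant at most $Ce^{-k}$. It differs from $S'$ by $O(e^{-k})$. As the determinant is Lipschitz on bounded sets, $\det S'\le Ce^{-k}$.

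*Step 2: counting.* We discretize the three ingredients of $S'$. Each replacement changes $S'$ by at most a constant factor in the order $\preceq$.

- If $s=0$, then $U$ takes finitely many values. If $s>0$, replace $U$ by a point $\tilde U$ of a $\tau$-net with $\tau^2=e^{-k/s'}$. We have $UD'U^T\preceq2\tilde UD'\tilde U^T+4\tau^2I$, and the same with $U$ and $\tilde U$ exchanged. Also $\tau^2I\preceq R_N$ by (A.3). In both cases there are at most $Ce^{k/(2+2\epsilon)}$ choices.
- The diagonal entries of $D'$ lie in $[e^{-k},2]$. Rounding them to powers of two leaves $O(k^n)$ choices.
- The matrices $R_N+e^{-k}I$ are totally ordered, and their log-determinants lie in $[-nk,n\log2]$. Group them by the integer part of the log-determinant. If $0\prec A\preceq B$ and $\det B\le e\det A$, then $B\preceq eA$. So one representative per group suffices, which leaves $O(k)$ choices.

Thus $\mathcal B_k$ is covered by at most $Ck^{n+1}e^{k/(2+2\epsilon)}$ ellipsoids, each of volume at most $Ck^{n/2}e^{-k/2}$. Its outer measure is at most
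$$Ck^{3n/2+1}e^{-\epsilon k/(2+2\epsilon)},$$
which is summable in $k$. By the Borel–Cantelli lemma, almost every $\theta_0$ with $\|\theta_0\|\le\varrho$ has a finite $k_0$ such that $\theta_0\notin\mathcal B_k$ for all $k\ge k_0$.

*Step 3: conclusion.* Fix such a $\theta_0$ and a number $t\ge1$. Consider the event
$$\tfrac12\le\widehat{\sigma^2}/\sigma^2\le2,\qquad\|z\|\le\varrho+1,\qquad\|z-\theta_0\|_{R_N^{-1}}^2\le t.$$
By (1) and Markov's inequality, its probability is at least $1-n/t-o(1)$.

Let $\hat S=\hat P+G^{-1}$, $S=\hat P+R_N$ and $\chi=z^T\hat S^{-1}z$. On the event, $\hat S/2\preceq S\preceq2\hat S$. The inequality $J(\hat P)\le J(P_0)+1$ gives
$$\chi+\log\det\hat S\le z^TP_0^{-1}z+\log\det(P_0+2I)+1.$$
Hence $\det S\le C_0e^{-\chi}$ for a constant $C_0(\varrho,P_0)$. Also $\theta_0^TS^{-1}\theta_0\le4\chi+2t$.

If $k=\lfloor\chi\rfloor$ were at least $\max\{k_0,t,s'\log\|R_N^{-1}\|\}$, then (A.3) would hold, contradicting the choice of $k_0$. Therefore
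$$\chi\le s'\log\lambda_{\max}+O_p(1).$$
By (5), $\|\Phi(x-z)\|^2\le\widehat{\sigma^2}\chi$. Using (1), and taking countably many $\epsilon\to0$ and $\varrho\to\infty$, we obtain (10). The last claim follows from Lemma 2 and $\mathbb E\|\Phi(z-\theta_0)\|^2=n\sigma^2$. ∎

### A.4. Proof of Proposition 1

We first show that almost every $\theta_0$ has a neighborhood $O$ with two properties.

(a) The range of a singular $P(\eta)$ does not meet $O$.

(b) For each $C$, the matrices $P(\eta)\succ0$ with $W_{\rm b}(P(\eta),\theta)\le C$ for some $\theta\in O$ lie in a compact set of positive definite matrices.

For the ridge, TC and SS kernels, exclude the finitely many hyperplanes on which an entry of $U^{-1}\theta_0$ vanishes for some $U\in\mathcal U$. Then (a) holds. For some $c_1>0$,
$$W_{\rm b}\ge\sum_k\left(c_1/D_k+\log D_k\right)-C\quad\text{on }O.$$
This gives (b).

For the DC kernel, exclude $\mathcal F$ and the coordinate hyperplanes. Singular DC matrices have their range in $\mathcal F$, so (a) holds. The vector $y=L_b^{-1}\theta$ has entries $y_1=\theta_1$ and $y_k=\theta_k-b\theta_{k-1}$. For $|b|\le b_0$ with $b_0$ small, these are bounded away from zero, and the previous argument applies. For $|b|>b_0$, we have $\alpha\ge b_0^2$, so $D_2,\dots,D_n$ are comparable. Since $\sum_{k\ge2}y_k^2\ge\operatorname{dist}(\theta,\mathcal F)^2/n^2$,
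$$W_{\rm b}\ge c_1/D_1+\log D_1+c_1/D_2+(n-1)\log D_2-C.$$
This again gives (b).

By (b), $\mathcal P^*$ is nonempty and compact. Suppose $x\to\theta_0$. By (a), eventually $\hat P\succ0$. For every $P(\eta)\succ0$, (5) gives
$$W_{\rm b}(\hat P,x)\le J(\hat P)-\log\det G\le W_{\rm b}(P(\eta),\theta_0)+o(1).$$
With (b), this shows that $\operatorname{dist}(\hat P,\mathcal P^*)\to0$. The converse follows from (3).

For (11), note that near an interior point, $\eta$ is a continuous function of $P_{11}$, $P_{22}$ and $P_{12}$. Hence $\hat\eta_{\rm EB}\to\eta_{\rm b}^*$. The function
$$(\eta,z,R)\mapsto z^T(P(\eta)+R)^{-1}z+\log\det(P(\eta)+R)$$
is smooth near $(\eta_{\rm b}^*,\theta_0,0)$. At that point its Hessian in $\eta$ is $A_{\rm b}$, and its mixed derivative in $(\eta,z)$ is $2B_{\rm b}$. By the implicit function theorem, its local minimizer in $\eta$ has the expansion (11). By strong convexity, $\hat\eta_{\rm EB}$ is within $O(\|G^{-1}\|)$ of that minimizer. ∎

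### A.5. Proof of Lemma 3

*The set $\mathcal T_M$.* It is a cone. It is open because simple interior zeros persist under perturbation and no new zeros appear.

The polynomial $\det[M\psi_b,M\psi_b']$, where $\psi_b'=d\psi_b/db$, is nonzero at $b=0$. So the direction of $M\psi_b$ is not constant, and the set of $\theta$ with an alias has nonempty interior. If $M\theta\ne0$, a multiple zero of $p_\theta$ must be one of the finitely many zeros of this polynomial. Consequently, any $\theta\notin\mathcal T_M$ with an alias lies in $\mathcal F$ or in one of finitely many hyperplanes $\{p_\theta(b)=0\}$.

*Consequences of (12).* Write $\Lambda_i=\lambda_i(G)$ and $d=d(\theta_0)$. Since $K$ has rank $n-2$, we have $\Lambda_3,\dots,\Lambda_n\asymp\mu$ and $\Lambda_2/\mu\to\infty$.

A nonzero vector in $\ker K=\operatorname{range}M^T$ cannot have its first two entries equal to zero. So the trailing $(n-2)\times(n-2)$ block of $K$ is positive definite. By Jacobi's identity, $\det G_{[2]}$ equals $\det G$ times the determinant of the trailing block of $G^{-1}$. Thus $\det G_{[2]}\asymp\Lambda_1\Lambda_2$.

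We also use the following fact.

(F) If $\limsup\|z-x\|_G^2/\mu\le t<\infty$, then $x$ is bounded. Each limit point $\bar x$ satisfies $M\bar x=M\theta_0$ and $(\theta_0-\bar x)^TK^+(\theta_0-\bar x)\le t$.

Indeed, $z-x=(\mu G^{-1})^{1/2}\xi$ with $\limsup\|\xi\|^2\le t$, and $(\mu G^{-1})^{1/2}\to K^{1/2}$.

*Upper bounds on the cost.* Let $\Pi$ be the orthogonal projector onto the span of the two leading eigenvectors of $G$. By (12), $\Pi$ converges to the projector onto $\ker K$, and $(I-\Pi)G/\mu\to K^+$. Thus $M\Pi\to M$, and eventually $\ker M\Pi=\ker\Pi$.

Choose $\bar y=\bar\beta\psi_{\bar b}\in\mathcal A(\theta_0)$. Since $\bar b$ is a simple interior zero of $p_{\theta_0}$, the polynomial $\det[M\Pi z,M\Pi\psi_b]$ has a real zero tending to $\bar b$. This gives $y\in\mathcal F$ with $y\to\bar y$ and $\Pi(z-y)=0$. Hence $\|z-y\|_G^2=\mu d^2+o(\mu)$. As $yy^T$ is a limit of DC matrices and $J$ is continuous, (7) gives
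$$J(\hat P)\le\log\Lambda_1+\mu d^2+o(\mu).\tag{A.4}$$
Comparison with $P_0$ gives
$$J(\hat P)\le\log\det G+O(1)=\log\Lambda_1+\log\Lambda_2+O(\log\mu).\tag{A.5}$$

*Lower bounds on the cost.* By (6) and (A.5), $\|z-x\|_G^2=O(\log\Lambda_1)$. The last condition in (12) then gives $\|x\|_G^2\ge\Lambda_1/C$. With $\delta$ as in Lemma 1, (6) and (8) become
$$J(\hat P)\ge\|z-x\|_G^2+\log\Lambda_1-C,\tag{A.6}$$
$$J(\hat P)\ge\|z-x\|_G^2+\log\Lambda_1+\log\Lambda_2+4\log\delta-C.\tag{A.7}$$

*Part 1).* By (A.4) and (A.7),
$$4\log\delta\le\mu d^2(1+o(1))-\log\Lambda_2\to-\infty.$$
Hence $\lambda_2(\hat P)\to0$ and $\operatorname{dist}(x,\mathcal F)\to0$. By (A.4) and (A.6), fact (F) applies with $t=d^2$. So $x$ is bounded, and all its limit points lie in $\mathcal A(\theta_0)$.

*Part 2).* By (A.5) and (A.6), fact (F) applies with some $t<d^2$. By the definition of $d$, no limit point of $x$ lies in $\mathcal F$. So $\liminf\delta>0$. Now (A.5) and (A.7) give $\|z-x\|_G^2=O(\log\mu)$. Since $\Lambda_n\asymp\mu$, it follows that $x\to\theta_0$. ∎

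### A.6. Proof of Theorem 2

Identify $Mw$ with $\sum_kw_k\zeta^k\in\mathbb C$, where $\zeta=e^{\mathrm i\omega}$. The first two columns of $M$ have determinant $\sin\omega\ne0$. Also
$$M\psi_b=\zeta\,\frac{1-b^n\zeta^n}{1-b\zeta}\ne0\quad\text{for }|b|\le1,$$
because $\zeta^n$ is not real. So $M$ meets the requirements of Section IV-A.

The sinusoid contributes $(\cos\omega t,\sin\omega t)Mw$ to $\phi(t)^Tw$. The responses to different pulses do not overlap. Hence
$$\|\Phi w\|^2=\tfrac N2\|Mw\|^2+m_N\|w\|^2+O(m_N\|Mw\|\|w\|)+O(\|w\|^2).$$
Changing finitely many input values affects only the last term. Moreover,
$$2m_N\|Mw\|\|w\|\le\sqrt{m_N/N}\left(N\|Mw\|^2+m_N\|w\|^2\right).$$
So both error terms are negligible relative to the first two terms, uniformly in $w$.

It follows that $\lambda_{\min}\sim m_N$, that the two largest eigenvalues of $\Phi^T\Phi$ are of order $N$, and that $m_N(\Phi^T\Phi)^{-1}\to K$. By (1) and $M\theta_0\ne0$, (12) holds almost surely with $\mu=m_N/\sigma^2$. Also $\log\lambda_2(G)\sim\log N$. Lemma 3 gives 1) and 2).

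Up to a constant, the phase of $M\psi_b$ is the continuous function
$$\varphi(b)=\arg(1-b^n\zeta^n)-\arg(1-b\zeta),\tag{A.8}$$
where both arguments lie in $(-\pi/2,\pi/2)$. For a nonreal $\xi$ of modulus one,
$$\arg(1-\xi)-\arg(1+\xi)=-\tfrac\pi2\operatorname{sign}\operatorname{Im}\xi.$$
If $n$ is odd and $\sin n\omega<0$, this gives $\varphi(1)-\varphi(-1)=\pi$. Every line through the origin then contains some $M\psi_b$, so every $\theta$ has an alias. The last claim follows from Lemma 3. ∎

### A.7. Proof of Theorem 3

Let $\nu=\mathcal N(0,I_n)$. We first show that $\nu(\mathcal T_M)\to1$ as $\omega\uparrow2\pi/n$.

Fix $b_0\in(-1,0)$. In this limit, the first term of (A.8) tends to $\pi/2$ at $b=1$ and to $0$ at $b=b_0$. The second term contributes to $\varphi(1)-\varphi(b_0)$ an amount whose limit is arbitrarily close to $\pi/2$ when $b_0$ is close to $-1$. So the range of $\varphi$ has length at least $\pi-o(1)$. Under $\nu$, the vector $M\theta$ is Gaussian, with a covariance that stays nonsingular in the limit. Its angle therefore has a uniformly bounded density. Hence the $\nu$-probability of having an alias tends to one, and Lemma 3 gives the claim.

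Choose frequencies $\omega_j$ with $\sin n\omega_j\ne0$ and $\nu(\mathcal T_{M(\omega_j)})\ge1-2^{-j}$. Use the pulse times $t_i=n2^{2^i}$, so that $m_N=o(\log N)$.

We construct the input by induction, starting with $N_0=0$ and $u(t)=0$ for $t<0$. Given the input for $t<N_{j-1}$, continue it by (13) with frequency $\omega_j$. By Theorem 2 and bounded convergence, there is $N_j>N_{j-1}$ at which $\lambda_{\min}\ge j$ and
$$(\nu\times\Pr)\left\{\operatorname{dist}(\hat\theta^{\rm R}_{N_j},\mathcal F)>1/j\right\}\le2^{1-j}.$$
Keep this input for $t<N_j$ and proceed. Later stages do not affect $\hat\theta^{\rm R}_{N_j}$.

Since $\lambda_{\min}$ is nondecreasing, Assumption 2 holds. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $\theta_0$, $\operatorname{dist}(\hat\theta^{\rm R}_{N_j},\mathcal F)\to0$ almost surely. As $\mathcal F$ is closed and null, the theorem follows. ∎

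### A.8. Proof of Theorem 4

*Aliases.* The first two columns of $M$ are independent, and $\operatorname{range}\Delta^T=\ker M$. On $[-1,1]$, the sum $\sum_kb^{k-1}$ vanishes only when $b=-1$ and $n$ is even. In that case $\sum_kkb^{k-1}=-n/2$. So $M\psi_b\ne0$.

The mean delay of $\psi_b$ is continuous on $(-1,1]$. It equals $1$ at $b=0$ and $(n+1)/2$ at $b=1$. For even $n$, it tends to $-\infty$ as $b\downarrow-1$. With Lemma 3, this proves the claims about $\mathcal T_M$.

*The matrix $\Sigma$.* Put $\xi_i=(1-aq^{-1})^{-i}e$ for $i=1,2$. Let $T_a$ be the unit upper triangular matrix whose first $n-2$ rows are shifts of $(1,-2a,a^2)$ and whose last two rows end in $(1,-a)$ and $(0,1)$, with zeros elsewhere. Then
$$T_a\phi(t)/c_u=\big(e(t-1),\dots,e(t-n+2),\ \xi_1(t-n+1),\ \xi_2(t-n)\big)^T.$$
This vector has covariance $\operatorname{diag}(I_{n-2},\Gamma_a)$, where
$$\Gamma_a=\begin{bmatrix}(1-a^2)^{-1}&a(1-a^2)^{-2}\\a(1-a^2)^{-2}&(1+a^2)(1-a^2)^{-3}\end{bmatrix}.$$
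The correlation coefficient in $\Gamma_a$ is at most $1/\sqrt2$. Also $\det\Gamma_a=(1-a^2)^{-4}$ and $\Gamma_a^{-1}\to0$. Therefore
$$c_u^2\Sigma^{-1}\to\Delta^T\Delta=K,\qquad\det\Sigma=c_u^{2n}(1-a^2)^{-4}.$$

Since $\lambda_1(\Sigma)\asymp\operatorname{Tr}\Sigma\asymp c_u^2(1-a)^{-3}$, the determinant gives $\lambda_2(\Sigma)\asymp c_u^2(1-a)^{-1}$. With $\lambda_1(\Sigma)=1$, we obtain
$$\kappa\sim\|\Delta\|^2/c_u^2\asymp(1-a)^{-3}.$$
Finally, $u(t)-au(t-1)=c_u\xi_1(t)$ has variance tending to zero. Hence $\Sigma\to\mathbf 1\mathbf 1^T/n$, where $\mathbf 1$ is the vector of ones.

*The sample covariance.* Let $X(t)=w^T\phi(t)=\sum_kh_ke(t-k)$ have unit variance. By the correlation bound, $X(t)$ is a combination, with bounded coefficients, of the normalized entries of $T_a\phi(t)$. Each normalized entry has an impulse response of $\ell_1$ norm $O((1-a)^{-1/2})$. Hence $\|h\|_1^2\le C/(1-a)$.

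With $R_X$ the autocovariance of $X$,
$$\operatorname{Cov}\left(X(0)^2,X(\tau)^2\right)=2R_X(\tau)^2+(\mathbb Ee^4-3)\sum_kh_k^2h_{k+\tau}^2.$$
Young's inequality gives $\sum_\tau R_X(\tau)^2\le\|h\|_1^2$. So $N^{-1}\sum_tX(t)^2$ has variance $O(1/(N(1-a)))$, which tends to zero. By polarization,
$$\Sigma^{-1/2}\,\frac{\Phi^T\Phi}N\,\Sigma^{-1/2}\to I_n\quad\text{in probability.}\tag{A.9}$$
Conditioning on the input now gives $\|z-\theta_0\|^2=O_p(\kappa/N)$ and $\widehat{\sigma^2}\to\sigma^2$ in probability.

*Conclusion.* Every subsequence has a further subsequence along which (A.9), $z\to\theta_0$ and $\widehat{\sigma^2}\to\sigma^2$ hold almost surely. Along it, (12) holds with
$$\mu=\frac{Nc_u^2}{\sigma^2}\sim\frac{\|\Delta\|^2N}{\sigma^2\kappa}.$$
The last condition in (12) holds because $\theta_0^T\Sigma\theta_0\to(\sum_kg_k^0)^2/n>0$. Moreover,
$$\log\lambda_2(G)=\log\mu+\tfrac13\log\kappa+O(1).$$
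Hence $1/\gamma=(1+o(1))N^*/N+o(1)$. Lemma 3 gives 1) and 2) almost surely along each such subsequence, and therefore in probability along the whole sequence. ∎
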